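# Age of Information under Arbitrary Arrivals and Packet Sizes: The Exact Competitive Ratio of SRPT⁺ and a 3/2-Competitive Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A single source sends updates to a destination over one link, with preemption allowed. Generation times and sizes are arbitrary, and the size of an update is revealed when it is generated. The objective is to minimize the time average of the age of information (AoI). Saurav and Vaze proposed two causal policies for this problem, SRPT⁺ and SRPT$^L$, and bounded their competitive ratios by 4 and 29.

We show that the competitive ratio of SRPT⁺ is exactly $5/3$. We then propose a deterministic causal policy, SRPT$^D$, with competitive ratio at most $3/2$. It attaches a deadline to each update taken from the buffer, and abandons that update if a newly generated one can meet the deadline. We also show that the competitive ratio of SRPT$^L$ is exactly 3. When the initial AoI is zero, all three upper bounds hold on every finite time horizon with no additive term.

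## 1 Introduction

In online scheduling, decisions are made without knowledge of future jobs. For total flow time on one server this costs nothing, since the shortest remaining processing time (SRPT) policy is optimal [7]. Monitoring systems have a different objective, which is to keep the information at a destination recent. The *age of information* (AoI) [1] measures how long ago the most recent delivered update was generated. A scheduler for AoI may skip updates, and the value of each delivery depends on the deliveries before and after it.

Most work on AoI scheduling assumes a stochastic input. Liu, Huang, Li and Ji [3] compare policies that use update sizes, through simulation and sample-path equivalences. Threshold rules for preemption are studied under stochastic arrivals by Wang, Feng and Yang [8], by Kesidis, Konstantopoulos and Zazanis [2], and more recently by Liyanaarachchi, Ulukus and Akar [4].

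The closest work is that of Saurav and Vaze [6], who introduced the model with arbitrary generation times and sizes. Their policy SRPT⁺ preempts as SRPT does. When the link is free, it selects the update with the largest AoI reduction per unit size. Their main theorem bounds its competitive ratio by 4, which to our knowledge is the best previous guarantee for any causal policy in this model. For the variant SRPT$^L$, which selects the latest update, their bound is 29.

**Contributions.** In the single-source model of [6], we prove the following.

1. The competitive ratio of SRPT⁺ is exactly $5/3$ (Theorem 7).
2. A new deterministic policy, SRPT$^D$, has competitive ratio at most $3/2$ (Theorem 9). Thus SRPT⁺ does not have the best possible ratio.
3. The competitive ratio of SRPT$^L$ is exactly 3 (Theorem 11).

The analysis in [6] uses the fact that an offline policy cannot deliver an update before its generation time plus its size. We also use the fact that the offline policy has only one link, and we amortize over the intervals between deliveries with a quadratic potential. We do not prove that $3/2$ is optimal.

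## 2 System Model

Update $i$ is generated at time $g_i$ and needs $s_i\ge0$ units of transmission time. Here $0<g_1<g_2<\cdots$, with finitely many updates in any bounded interval. A causal policy learns $(g_i,s_i)$ at time $g_i$. The link carries one update at a time, and transmissions can be interrupted and resumed. An update is *delivered* when its transmission completes. An update of size zero is delivered on generation.

Let $\lambda^\pi(t)$ be the largest generation time among the updates that policy $\pi$ has delivered by time $t$, or 0 if there are none. Define

$$\Delta_\pi(t)=t-\lambda^\pi(t),\qquad J_\pi(H)=\int_0^H\Delta_\pi(t)\,dt,\qquad \overline\Delta_\pi=\limsup_{H\to\infty}\frac{J_\pi(H)}{H}.$$

Thus the initial AoI is zero. A positive initial AoI can be handled by moving the time origin back, which leaves long-run averages unchanged.

**Definition 1.** The competitive ratio $\mathrm{CR}_\pi$ is the supremum of $\overline\Delta_\pi$ divided by the optimal offline average AoI, over all inputs for which the latter is positive and finite.

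The *SRPT rule* lets a newly generated update preempt exactly when its size is at most the remaining size of the update under transmission. The next example shows the limit of this rule.

**Example 2.** Fix $0<\eta<1$. Updates of size 1 are generated at time 1 and at the times $n+\eta$, $n\ge1$. Consider any policy that preempts only by the SRPT rule and never idles while an update that would reduce the AoI is available. It must transmit the update generated at $n+\eta$ during $[n+1,n+2]$, so its average AoI is $5/2-\eta$.

An offline policy can skip the first update and transmit each of the others on generation, which gives average AoI $3/2$. Letting $\eta\to0$, every such causal policy has competitive ratio at least $5/3$.

### Notations

Fix one of the three causal policies studied below, and write $\lambda$ and $J$ for its quantities. Let $t_0=0$, and let $t_1,t_2,\dots$ be its delivery times. *Phase $k$* runs from $t_k$ to $t_{k+1}$, or forever if there is no further delivery. When discussing one phase, we measure time from $t_k$. We write $P$ for its length, $a$ for the AoI at its start, and $a'$ for the AoI at the start of the next phase.

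At the start of a phase, the policy selects an update or idles. We use the following terms.

- The *gain* of an update generated at $g$ is $z=g-\lambda(t_k)$.
- An update is *waiting* if it is present at the selection and has positive gain. Its *waiting time* is $u=a-z$, so it was generated at time $-u$.
- An update is *new* if it arrives after the selection.

If a generation coincides with a delivery, the delivery and the selection are processed first. The proofs for SRPT⁺ and SRPT$^L$ also apply with the opposite order for the selection and the generation.

We compare with an arbitrary offline policy $\pi^\star$ of cost $J^\star$. For $t\ge0$, the *lead* $\ell(t)$ is the largest gain among the updates that are not new and that $\pi^\star$ has delivered by time $t$. For this purpose, the initial information counts as a delivered update generated at $t_0$. The lead can be negative, and it is defined also for $t>P$. Finally, $x^+=\max\{x,0\}$.

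## 3 General Expression for the AoI Gap

The three policies are defined in Sections 4–6. They share the following properties.

**Lemma 3.** *In each phase of SRPT⁺, SRPT$^D$ or SRPT$^L$:*

1. *No policy can deliver a new update before time $P$.*
2. *At the start of the phase, the causal policy has not transmitted any part of a waiting update.*
3. *The phase can end only with the selected update or a new one. In the second case, $a'\le P$.*

*Proof.* Once the SRPT rule is in force, the scheduled delivery time never increases. After each arrival, it is at most that arrival's generation time plus its size. The only other rule is the deadline rule of SRPT$^D$. It rejects an arrival only if the arrival cannot meet the deadline, and the phase always ends by the deadline. This proves part 1.

Only new updates preempt, so the delivered update is the most recent one transmitted in the phase. Parts 2 and 3 follow. ∎

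**Lemma 4.** *If the last phase is cut at the horizon $H$, then*

$$J(H)=\sum_k\Big(a_kP_k+\frac{P_k^2}{2}\Big),\qquad J(H)-J^\star(H)=\sum_kX_k,\quad\text{where } X_k=\int_0^{P_k}\ell_k(t)\,dt .$$

*Proof.* At time $t<P$ of a phase, the causal policy has AoI $a+t$. By Lemma 3(1), $\pi^\star$ has AoI $a+t-\ell(t)$. ∎

The next two lemmas limit how fast the lead can grow.

**Lemma 5.** *We may assume that $\pi^\star$ transmits its updates in order of generation and without interruption.*

*Proof.* Keep only the updates whose delivery reduces the AoI, renumber them, and send them in order as early as possible. The $i$th is then delivered at time $\max_{j\le i}(g_j+s_j+\dots+s_i)$. The original schedule cannot deliver it earlier, because it transmits all of $j,\dots,i$ between $g_j$ and that delivery. ∎

**Lemma 6.** *Let $r>0$ and $x_1,\dots,x_n\ge0$. Suppose that $c_i-c_{i-1}\ge rx_i$ and $c_i\le T$ for $1\le i\le n$, and put $c_{n+1}=T$. Then*

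$$\sum_{i=1}^nx_i(c_{i+1}-c_i)\le\frac{((T-c_0)^+)^2}{4r}.$$

*Proof.* Assume $n\ge1$, and let $d_i=c_i-c_{i-1}\ge0$ for $1\le i\le n+1$. The sum is at most

$$\frac1r\sum_{i=1}^n d_id_{i+1}\le\frac1r\Big(\sum_{i\text{ odd}}d_i\Big)\Big(\sum_{i\text{ even}}d_i\Big)\le\frac{(T-c_0)^2}{4r}.\qquad∎$$

The bound on $\sum d_id_{i+1}$ is the Motzkin–Straus inequality [5] for a path.

## 4 SRPT⁺ Policy

At the start of a phase, SRPT⁺ [6] selects a waiting update with the largest ratio of gain to size, breaking ties arbitrarily. If no update is waiting, it starts the first new one. It preempts by the SRPT rule.

**Theorem 7.** *For every input and horizon $H$, SRPT⁺ satisfies $J(H)\le\frac53J^\star(H)$. Moreover, $\mathrm{CR}_{\mathrm{SRPT}^+}=5/3$.*

We use a potential proportional to the squared AoI at delivery times. Cut the last phase at $H$, and set $a'=0$ for that phase. The *surplus* of a phase is

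$$S=8aP+4P^2+3(a^2-a'^2)-20X.\tag{1}$$

**Lemma 8.** *Under SRPT⁺, if $S_k<0$, then $k\ge1$ and $S_{k-1}+S_k\ge0$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 7.* Pair each phase of negative surplus with its predecessor. By Lemma 8 the predecessor has positive surplus, so the pairs are disjoint and $\sum_kS_k\ge0$. The terms $a^2-a'^2$ sum to zero. Lemma 4 therefore gives

$$0\le 8J(H)-20\big(J(H)-J^\star(H)\big)=20J^\star(H)-12J(H).$$

Example 2 gives the matching lower bound. ∎

## 5 SRPT$^D$ Policy

In Example 2, the policy keeps an old update although a much more recent one could be delivered only slightly later. SRPT$^D$ accepts such a postponement, at most once per phase. It also ignores waiting updates whose gain is a small part of the current AoI.

Call a waiting update *eligible* if its gain exceeds $a/3$, that is, if $u<2a/3$. The *deadline* of an eligible update with waiting time $u$ and size $s$ is

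$$D(u,s)=s+u\cdot\frac{u+2s}{4(a-u)+2s}.\tag{2}$$

Note that $s\le D(u,s)\le s+u$.

> **Algorithm 1: one phase of SRPT$^D$** (time is measured from the start of the phase).
>
> 1. If no update is eligible, set $K=\infty$, start the first new update when it arrives, and go to step 4.
> 2. Otherwise, select an eligible update with the smallest deadline $K$, and start it.
> 3. If, during its transmission, a new update of size $s$ arrives at a time $t$ with $t+s\le K$, switch to that update and go to step 4. Other arrivals stay in the buffer.
> 4. Once a new update has been started, use the SRPT rule for the rest of the phase.
>
> Any delivery ends the phase.

**Theorem 9.** *For every input and horizon $H$, SRPT$^D$ satisfies $J(H)\le\frac32J^\star(H)$. Hence $\mathrm{CR}_{\mathrm{SRPT}^D}\le3/2$.*

Let $\rho=13/81$ and $\varepsilon=1/162$, so that $\rho+\varepsilon=1/6$. The proof rests on a bound for the lead that remains valid up to the deadline, even if the phase ends earlier.

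**Lemma 10.** *In every phase of SRPT$^D$, for all finite $T\in[0,K]$,*

$$R(T):=\int_0^T\Big(\ell(t)-\frac a3\Big)^+dt\le\rho a^2+\varepsilon T^2 .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 9.* For phase $k$ and $T\ge0$, define

$$N_k(T)=J^\star(t_k)-\frac23J(t_k)+\int_0^T\Big(\frac{a+t}{3}-\ell(t)\Big)dt .$$

For $T\le P$, this equals $J^\star(t_k+T)-\frac23J(t_k+T)$. Since $P\le K$, it suffices to prove

$$N_k(T)\ge\rho T^2\quad\text{for all finite }T\in[0,K].\tag{3}$$

We show by induction that each phase has a number $y\ge0$ with

$$N_k(T)\ge\rho T^2\ \text{ for }T\in[0,y],\qquad N_k(y)\ge\rho a^2+\frac{y^2}{6}.\tag{4}$$

This implies (3), because for $y<T\le K$, Lemma 10 gives

$$N_k(T)\ge N_k(y)+\frac{T^2-y^2}{6}-R(T)\ge\Big(\frac16-\varepsilon\Big)T^2=\rho T^2 .$$

In phase 0, (4) holds with $y=0$. Suppose it holds in phase $k$.

*Phase $k$ ends with a new update.* By (3) and Lemma 3(3), $N_{k+1}(0)=N_k(P)\ge\rho P^2\ge\rho a'^2$. So (4) holds in phase $k+1$ with $y=0$.

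*Phase $k$ ends with the selected update.* Let $u$ be its waiting time and $\delta=a-u$ its gain. Its size is $P$, and $a'=u+P$. Put $y'=K-P$. By (2) and eligibility,

$$u^2+2uP=y'(4\delta+2P),\qquad 0\le y'\le u<2\delta.\tag{5}$$

Every update that arrived during phase $k$ failed the test in step 3, so $\pi^\star$ cannot deliver it by time $K$. Hence $\ell_{k+1}(t)=\ell_k(P+t)-\delta$ for $t\le y'$. Therefore, for $T\le y'$,

$$N_{k+1}(T)=N_k(P+T)+\frac23\delta T\ge\rho(P+T)^2+\frac23\delta T .$$

This gives the first part of (4) for phase $k+1$ with $y=y'$. The second part follows from (5):

$$\rho(P+y')^2+\frac23\delta y'-\rho(u+P)^2-\frac{y'^2}{6}=\varepsilon y'(4\delta-y')\ge0.\qquad∎$$

## 6 SRPT$^L$ Policy

SRPT$^L$ [6] differs from SRPT⁺ only in that it selects the most recently generated waiting update.

**Theorem 11.** *For every input and horizon $H$, SRPT$^L$ satisfies $J(H)\le3J^\star(H)$. Moreover, $\mathrm{CR}_{\mathrm{SRPT}^L}=3$.*

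*Proof.* See Appendix C. ∎

## 7 Conclusions

For one source with arbitrary generation times and sizes known on arrival, SRPT⁺ and SRPT$^L$ have competitive ratios exactly $5/3$ and $3$. By Example 2, no other selection rule improves on SRPT⁺ as long as the policy preempts only by the SRPT rule and never idles with a useful update available. SRPT$^D$ drops these restrictions and has ratio at most $3/2$. The best ratio over all causal policies, deterministic or randomized, remains open.

## References

1. S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? *Proc. IEEE INFOCOM*, 2731–2735, 2012.
2. G. Kesidis, T. Konstantopoulos and M. A. Zazanis. Age of information distribution under dynamic service preemption. arXiv:2104.11393, 2021.
3. Z. Liu, L. Huang, B. Li and B. Ji. Anti-aging scheduling in single-server queues: A systematic and comparative study. arXiv:2003.04271, 2020.
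4. S. Liyanaarachchi, S. Ulukus and N. Akar. Preemption revisited: Multi-threshold preemption policies for AoI minimization. arXiv:2605.16225, 2026.
5. T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.
6. K. Saurav and R. Vaze. Minimizing age of information under arbitrary arrival model with arbitrary packet size. arXiv:2205.03399, 2022.
7. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16(3):687–690, 1968.
8. B. Wang, S. Feng and J. Yang. When to preempt? Age of information minimization under link capacity constraint. arXiv:1812.05670, 2018.

## Appendix A. Proof of Lemma 8

If $P=0$ or no update is waiting, then $X\le0$ and $a'\le P$, so $S\ge0$.

For every other phase, define $\delta$ as follows. If the phase is uncut and ends with the selected update, $\delta$ is the gain of that update. Otherwise, $\delta=a$. Put

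$$p=\frac P\delta,\qquad z_0=\frac a{1+p},\qquad E=a-\delta-P=(1+p)(z_0-\delta).$$

In both cases, $a'\le a+P-\delta$, and the selected update has size at least $P$ and gain at most $\delta$. By the selection rule,

$$\text{a waiting update of gain }z\text{ has size at least }pz.\tag{6}$$

Such an update is generated at time $z-a$, so it cannot be delivered before time $(1+p)(z-z_0)$.

### A.1 A bound on the lead

**Proposition 12.** $X\le z_0P+\frac p4\big((\delta-z_0)^+\big)^2$.

*Proof.* Consider the waiting updates of gain above $z_0$ that $\pi^\star$ delivers before time $P$. If there are none, the claim is immediate. Otherwise, let their gains be $z_0+x_1<\dots<z_0+x_n$ and their delivery times be $c_1,\dots,c_n$. Put $c_{n+1}=P$. By (6) and Lemma 5,

$$c_1\ge(1+p)x_1,\qquad c_i-c_{i-1}\ge p(z_0+x_i)\quad(2\le i\le n).$$

Let $h=(p(z_0+x_1)-c_1)^+$. The first inequality gives $h\le pz_0$.

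We claim that $\ell(t)\le z_0-h/(1+p)$ for $0\le t<c_1$. This is clear if $h=0$. If $h>0$, then $\pi^\star$ starts the first of these updates by time $-h$, and so it has finished all earlier ones by then. An earlier update of gain $z>0$ therefore has $(1+p)(z-z_0)\le-h$. This inequality also holds for $z\le0$, since $h\le pz_0$. The claim follows.

Using $c_1\ge(1+p)x_1$, we obtain

$$X-z_0P\le-hx_1+\sum_{i=1}^nx_i(c_{i+1}-c_i).$$

If $c_1+h>P$, then $n=1$ and the right side is negative. Otherwise, the right side equals the same sum with $c_1$ replaced by $c_1+h$. After this replacement, Lemma 6 applies with $r=p$ and $c_0=pz_0$, because $c_1+h\ge p(z_0+x_1)$ and $h\le pz_0$. It gives the bound $((P-pz_0)^+)^2/(4p)$. ∎

From (1) and $a'\le a+P-\delta$,

$$S\ge2aP+6a\delta+4P^2-3(P-\delta)^2-20X.\tag{7}$$

### A.2 Phases with $E\le0$

**Proposition 13.** *If $E\le0$, then $S\ge0$. If in addition $p<1/6$, then $S\ge P^2$.*

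*Proof.* Scale time so that $z_0=1$. Then $a=1+p$ and $\delta=1+v$, with $0\le v\le p$. By (7) and Proposition 12,

$$S\ge\delta\big[3(p-1)^2+v(p^2+6p-3)\big]-5pv^2 .$$

Since $v/\delta\le p/(1+p)$,

$$\frac S\delta\ge3(p-1)^2+v\Big(p^2+6p-3-\frac{5p^2}{1+p}\Big).$$

The right side is affine in $v$ and nonnegative at $v=0$. At $v=p$ it equals $(p^4+5p^3-6p+3)/(1+p)$. This is positive, because AM–GM gives $5p^3+\frac32+\frac32\ge3(45/4)^{1/3}p>6p$. Hence $S\ge0$.

The coefficient of $v$ is at least $-3$. For $p<1/6$, we thus have $S/\delta\ge3(5/6)^2-1/2>1>p^2\delta$, so $S\ge P^2$. ∎

### A.3 Phases with $E>0$

Here Proposition 12 gives $X\le aP\delta/(P+\delta)$. Substituting $a=\delta+P+E$ in (7),

$$S\ge3(P-\delta)^2+2E\,\frac{P^2-6P\delta+3\delta^2}{P+\delta}\ge3(P-\delta)^2-4E\delta.\tag{8}$$

The last step uses $P^2-4P\delta+5\delta^2\ge0$.

Since $E>0$, the phase delivers its selected update $j$, whose waiting time $a-\delta$ exceeds its size $P$. By Lemma 3(1), $j$ was not new in the previous phase, so it was waiting there. The previous phase delivered an update older than $j$, which must have been its selected update.

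Mark the quantities of the previous phase with the subscript $-$. The gain of $j$ in that phase was $\delta_-+\delta$, and $a=E_-+2P_-$. Hence (6) gives

$$P-\delta\ge P_-+(p_--1)\delta,\qquad E\le E_-+P_--(1+p_-)\delta.\tag{9}$$

We prove Lemma 8 by induction over the phases with $E>0$, together with the invariant

$$E\le(p-1)P.\tag{10}$$

**Case $E_-\le0$.** By (9), $P-\delta\ge E+2p_-\delta$. Hence $p>1$ and $E\le(p-1)\delta\le(p-1)P$, which is (10).

If $p_-\ge1/6$, then $3(P-\delta)^2\ge24p_-E\delta\ge4E\delta$, so $S\ge0$ by (8).

If $p_-<1/6$, then (8) and (9) give $S\ge-4\delta(P_--\delta)\ge-P_-^2$. Proposition 13 gives $S_-\ge P_-^2$, so $S_-+S\ge0$.

**Case $E_->0$.** By induction, $E_-\le(p_--1)P_-$, and in particular $p_->1$. By (9), $P-\delta$ is positive, and its square is at least each of $4(p_--1)P_-\delta$ and $P_-^2$. Therefore

$$4E\delta\le4(p_--1)P_-\delta+4\delta(P_--\delta)\le2(P-\delta)^2 .$$

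Thus $S\ge0$ by (8). Also $E\le(p-1)(P-\delta)/2\le(p-1)P$, which is (10).

Together with Proposition 13, this proves Lemma 8. ∎

## Appendix B. Proof of Lemma 10

If $a=0$, no update is waiting and $R=0$. Otherwise, scale time so that $a=1$, and put $U=2/3$.

### B.1 Sizes of eligible updates

For $0\le u<U$ and $T>0$, let

$$G(q)=4q-2T(1-q)-u(1+2q+2q^2).$$

On $[0,1]$, $G$ is strictly increasing in $q$ and nonincreasing in $u$, with $G(0)<0<G(1)$. It therefore has a unique root $q(u,T)\in(0,1)$, and this root is nondecreasing in $u$. With $\sigma=T-qu$, the equation $G(q)=0$ is equivalent to

$$q(4-4u+2\sigma)=u+2\sigma.\tag{11}$$

If $\sigma\ge0$, this says that $D(u,\sigma)=T$. Now $D$ is strictly increasing in the size, and every eligible update has deadline at least $K$. So for $T\le K$,

$$\text{an eligible update with waiting time }u\text{ has size at least }T-q(u,T)\,u.\tag{12}$$

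When $\sigma<0$, this holds trivially.

**Proposition 14.** *In every phase, an eligible update with waiting time $u$ has size at least $\min\{u,a/2\}$.*

*Proof.* We use induction on the phase. Phase 0 has no waiting updates. Let $j$ be eligible in phase $k+1$. If $j$ was new in phase $k$, then its size is at least its waiting time, by Lemma 3(1).

Otherwise, $j$ was waiting in phase $k$, and that phase delivered its selected update. Scale phase $k$ so that $a=1$. Let $u$ and $u_j<u$ be the waiting times, in that phase, of the selected update and of $j$. In particular, $j$ was eligible. Put

$$q=q(u,K)=\frac{u+2P}{4-4u+2P}.$$

By (12) and monotonicity of the root,

$$s_j\ge K-qu_j=P+q(u-u_j).$$

We have $a'=u+P$, and eligibility in phase $k+1$ means $u-u_j>a'/3$.

If $P\ge u$, then $s_j\ge P\ge a'/2$. If $P<u$, the induction hypothesis gives $1/2\le P<u<2/3$. Then $q\ge1/2$ and $P\ge3a'/7$, so $s_j\ge(3/7+1/6)a'>a'/2$. ∎

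### B.2 Three inequalities

For $0\le u<U$, define

$$\bar q=\frac{3u}{4-2u},\qquad \bar T=(1+\bar q)u,\qquad F(u)=(U-u)\bar T+\frac{\bar qu^2}{4}=\frac{u(32-40u-3u^2)}{24(2-u)}.$$

Thus $\bar q$ and $\bar T$ are the values of $q$ and $T$ for which $\sigma=u$ in (11).

**Proposition 15.** *For $0\le u<U$:*

1. *$F(u)\le\rho+\varepsilon\bar T^2$.*
2. *If $u=\frac12+b$ with $b\ge0$, then $F(u)+b/4+b^2\le\rho$.*
3. *If $T>0$ and $q=q(u,T)$, then $(1+q)u(U-u)\le\rho+\varepsilon T^2$.*

*Proof.* All decimals below are exact.

(1) We have $\bar T^2\ge1.2\bar T-0.36$, and

$$162(4-2u)\big[\rho+\varepsilon(1.2\bar T-0.36)-F(u)\big]=40.5u^3+541.2u^2-478.48u+102.56 .$$

Since $u^3\ge0.8u^2-0.16u$, this is at least $573.6u^2-484.96u+102.56$. That quadratic is positive, because $484.96^2<235225<4\cdot573.6\cdot102.56$.

(2) We have $\rho>0.16$, and

$$(36-24b)\big[0.16-b/4-b^2-F(u)\big]=0.135-2.59b+14.5b^2+27b^3 .$$

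This is positive, because $2.59^2<4\cdot0.135\cdot14.5$.

(3) Put $d=u-1/3$, so that $u(U-u)=1/9-d^2$. The claim becomes

$$\frac{T^2}{162}+(1+q)d^2\ge\frac{9q-4}{81}.$$

We may thus assume $q>4/9$. With $m=1+2q+2q^2$, the equation $G(q)=0$ reads

$$6(1-q)T+3md=10q-1-2q^2 .$$

By Cauchy–Schwarz,

$$(10q-1-2q^2)^2\le81\Big(\frac{T^2}{162}+(1+q)d^2\Big)\Big(72(1-q)^2+\frac{m^2}{9(1+q)}\Big).$$

The number $n=q(1+q)$ lies in $[1/2,2]$. On this interval $m^2=(1+2n)^2\le13.5n$, by convexity and the values at the endpoints. Hence $m^2/(9(1+q))\le1.5q$. It remains to show that

$$Q:=(10q-1-2q^2)^2-(9q-4)\big(72(1-q)^2+1.5q\big)\ge0 .$$

Writing $q=\frac12+\tau$ gives

$$Q=2.875-77.5\tau+(648.5-680\tau)\tau^2+4\tau^4 .$$

For $\tau\le1/6$, we have $Q\ge2.875-77.5\tau+535\tau^2>0$, since $77.5^2=6006.25<6152.5=4\cdot2.875\cdot535$. For $1/6\le\tau\le1/2$, the concave function $\tau(648.5-680\tau)$ exceeds $77.5$ at both endpoints, so again $Q>0$. ∎

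### B.3 The bound for $0<T\le1/3$

Let $v=4T/5\le4/15$. For $u<v$, we have $G(1/4)=1-\frac32T-\frac{13}8u>0$, so $q(u,T)<1/4$. By (12), a waiting update with $u<v$ has size at least $T-u/4$. Both its size and its delivery time are therefore at least $T-5u/4=\frac54(v-u)$.

Apply Lemma 6 to those of these updates that $\pi^\star$ delivers before $T$, with $x_i=v-u_i$, $r=5/4$ and $c_0=0$. This gives

$$R(T)\le(U-v)T+\frac{T^2}5=\frac{2T}3-\frac{3T^2}5\le\frac7{45}<\rho .$$

### B.4 The bound for $T>1/3$

If $\pi^\star$ delivers no eligible update before $T$, then $R(T)=0$. Otherwise, let the first such update have waiting time $u$ and delivery time $c$, which may be negative. Put $q=q(u,T)$ and $\sigma=T-qu$.

We have $\sigma\ge0$. Indeed, if $\sigma<0$, then (11) gives $q<u/(4-4u)<1/2$, and so $T<qu<1/3$, a contradiction. Thus

$$q=\frac{u+2\sigma}{4-4u+2\sigma},\tag{13}$$

and this expression increases with $\sigma$.

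Each later eligible update of $\pi^\star$ has a waiting time $u_i<u$. By (12), its size is at least $\sigma+q(u-u_i)$. Apply Lemma 6 to those delivered before $T$, with $x_i=u-u_i$, $r=q$ and $c_0=c+\sigma$. Adding the contribution of the first update,

$$R(T)\le(U-u)(T-c^+)+\frac{((qu-c)^+)^2}{4q}.\tag{14}$$

The right side is nonincreasing in $c$. By (12),

$$c\ge w:=\sigma-u=T-(1+q)u .$$

We distinguish four cases.

**Case 1: $w\ge qu$.** By (14), $R(T)\le(U-u)(1+q)u$, and Proposition 15(3) applies.

**Case 2: $0\le w<qu$.** By (13), $q=(3u+2w)/(4-2u+2w)$, which implies $q<3u/(4-4u)$. If $u<2/9$, this would give $q<3/14$ and $T<(1+2q)u<20/63<1/3$. Hence $u\ge2/9$, and so $U-3u/4\le1/2$. Moreover,

$$0\le q-\bar q\le\frac{2w(4-5u)}{(4-2u)^2}\le\frac w2 .$$

Now (14) gives

$$R(T)\le(U-u)(1+q)u+\frac{u(qu-w)}4=F(u)+u\Big[\Big(U-\frac{3u}4\Big)(q-\bar q)-\frac w4\Big]\le F(u).$$

Since $T\ge\bar T$, Proposition 15(1) completes this case.

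**Case 3: $w<0$ and $u\le1/2$.** By (13), $q\le\bar q$ and $T\le\bar T\le3/4$. Proposition 14 gives $c\ge0$. By (14) and Proposition 15(1),

$$R(T)\le F(u)-(U-u)(\bar T-T)\le\rho+\varepsilon\bar T^2-\frac{\bar T-T}6\le\rho+\varepsilon T^2 .$$

**Case 4: $w<0$ and $u=\frac12+b$ with $b>0$.** Again $q\le\bar q$ and $T\le\bar T$. Proposition 14 gives $c\ge-b$. The function $x\mapsto(xu+b)^2/(4x)$ increases for $x\ge b/u$, and by (13),

$$q\ge\frac u{4-4u}>\frac14>\frac bu .$$

Also $\bar q\ge1/2$. So (14) and Proposition 15(2) give

$$R(T)\le(U-u)\bar T+\frac{(\bar qu+b)^2}{4\bar q}\le F(u)+\frac{ub}2+\frac{b^2}2=F(u)+\frac b4+b^2\le\rho .$$

This proves Lemma 10. ∎

## Appendix C. Proof of Theorem 11

### C.1 Upper bound

Let the phases be $0,\dots,n$, with the last one cut at $H$, and put $P_{-1}=P_{n+1}=0$. Let $u_k$ be the waiting time of the update selected in phase $k$, or 0 if no update is waiting. We use three facts.

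- The update delivered in phase $k$ is the selected one or a new one, so $a_{k+1}\le u_k+P_k$.
- Every update waiting in phase $k$ was new in phase $k-1$, so $u_k\le P_{k-1}$.
- By Lemma 3(1), the AoI of $\pi^\star$ at time $t<P_k$ of phase $k$ is at least $u_k+t$.

With Lemma 4, these give

$$3J^\star(H)-J(H)\ge\frac12\sum_{k=-1}^n(P_{k+1}-P_k)^2-\sum_{k=0}^nu_k(P_{k+1}-3P_k).\tag{15}$$

Let $\alpha_k=(P_{k-1}-P_k)^+$ and $\beta_k=(P_{k+1}-P_k)^+$. If the $k$th term of the last sum is positive, it is at most

$$(\alpha_k+P_k)(\beta_k-2P_k)\le\alpha_k\beta_k+P_k(\beta_k-\alpha_k)-2P_k^2\le\alpha_k\beta_k+\frac{(\beta_k-\alpha_k)^2}8\le\frac{\alpha_k^2+\beta_k^2}2 .$$

Each nonzero difference of consecutive phase lengths occurs at most once among the $\alpha_k$ and $\beta_k$. Hence the right side of (15) is nonnegative.

### C.2 Lower bound

Fix $0<\eta<1/3$. Write updates as pairs $(g,s)$. The input consists of $(1,1)$ and, for each integer $n\ge2$, the updates $(n-2\eta,3\eta)$ and $(n-\eta,1)$.

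SRPT$^L$ never preempts on this input, and at each time $n\ge2$ it selects $(n-\eta,1)$. Its average AoI is $3/2+\eta$. Transmitting only the updates of size $3\eta$ gives average AoI $1/2+3\eta$. The ratio tends to 3 as $\eta\to0$. ∎
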